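\documentclass[12pt]{article}
\usepackage{amssymb,amsmath}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage[margin=2.6cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\I}{\mathbb{I}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\op}{o_{\mathbb{P}}}
\newcommand{\Op}{O_{\mathbb{P}}}
\newcommand{\pf}{\noindent\textbf{Proof.} }
\newcommand{\epf}{\hfill$\square$\medskip}

\begin{document}
\begin{center}
{\LARGE Necessary and sufficient conditions for the uniform weak convergence of poverty measures with relative poverty lines\par}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}\textbf{Abstract}\end{center}
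We determine when empirical poverty measures satisfy a central limit theorem uniformly over a class of weighting and deprivation functions and jointly with an estimated poverty line. The functions may be discontinuous, the deprivation may be unbounded, and incomes need not have a density. Under mild structural assumptions, the limit theorem holds if and only if the indices are uniformly differentiable in the line and no pair in the closure of the class has a common singularity. This corrects and extends a theorem of Seck and Lo, and supplies its converse. The same conditions make the bootstrap consistent. We make them explicit for the classes formed by all monotone weights and all convex deprivation functions. We also find that, when the line is a fraction of the sample mean or median, the empirical Sen index is asymptotically normal exactly when the distribution function is differentiable at the line.

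\medskip
\textit{\textbf{AMS Classification}}: 60F17, 62G20, 62G30, 62P20.

\section{Introduction}
Consider an income variable $Y>0$ with law $P$, continuous distribution function $G$ and quantile function $Q$. A weighting function $w\ge0$ and a deprivation function $f\ge0$, both non-increasing in their first argument, form a pair $\theta=(w,f)$. At the poverty line $x>0$, this pair defines the index
\begin{equation}\label{J}
J_\theta(x)=\int_0^x w[G(y),G(x)]\,f(y,x)\,dG(y).
\end{equation}
The line of interest, denoted by $z$, is usually a fraction of the mean or of the median and has to be estimated. We put $p=G(z)$ and suppose that $0<p<1$.

Table \ref{tab} lists some classical indices and three large families of them. Its last column shows what the present paper finds for each.

\begin{table}[htbp]
\centering\small
\begin{tabular}{llll}
\hline
Index or family & $w(u,v)$ & $f(y,x)$ & Gaussian limit exactly when\\
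\hline
FGT($\alpha$), $\alpha\ge1$ & $1$ & $(1-y/x)^\alpha$ & always\\
Shorrocks & $2(1-u)$ & $1-y/x$ & always\\
Sen & $2(1-u/v)$ & $1-y/x$ & $G'(z)$ exists\\
Kakwani($k$), $k\ge1$ & $(k+1)(1-u/v)^k$ & $(1-y/x)^k$ & $G'(z)$ exists\\
Shorrocks type & $\omega(u)$ & $\phi(y/x)$, $\phi$ convex & $Q\wedge z$ is continuous\\
Sen type & $\omega(u/v)$ & $\phi(y/x)$, $\phi$ convex & $Q$ is continuous on $(0,p)$\\
 & & & and $G'(z)$ exists\\
All monotone pairs & $\omega(u)$ & $\phi(y/x)$ & never\\
\hline
\end{tabular}
\caption{Exact conditions when the line is a proper fraction of the sample mean or median. In the three families, convergence is uniform over all non-increasing $\omega,\phi:[0,1]\to[0,1]$ of the stated kind with $\phi(1)=0$, and joint with the line.}
\label{tab}
\end{table}

The sampling error of a relative line was studied by Preston \cite{pr}, Davidson and Duclos \cite{dd} and Zheng \cite{zh} for decomposable indices, that is, for $w\equiv1$. Sufficient conditions for Gaussian limits of dominance curves and of generalized Gini indices are given in \cite{tz,bd,bdh}. For non-random lines, Lo and Sall \cite{ls} obtain uniform expansions when the weights have equicontinuous derivatives, and \cite{ssk} is a recent treatment of the Sen and Shorrocks indices.

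Our starting point is the main theorem of Seck and Lo \cite{sl}. It asserts a Gaussian limit, with an estimated line, uniformly over the continuously differentiable pairs $(w,f)$ when $G$ has a density. That statement needs repair. Its classes are cones, so the process is unbounded, and normalizing them does not restore convergence (Corollary \ref{cor}(d)). Its covariance also lacks some terms (Remark 1). Our aim is to find exactly the classes and the distributions for which such a theorem is true.

The closest exact results involve no estimated line. For a single $L$-statistic, the absence of common jumps of the weight and of $Q$ is a classical hypothesis (see \cite{st}), and Mason and Shorrack's criterion \cite{ms} characterizes asymptotic normality. Sufficient conditions for risk measures built on families of concave distortions are in \cite{ksz}. Beare and Kaji \cite{bk} recently proved that the integrated quantile process converges in the uniform norm if and only if the variance is finite and $Q$ is continuous. They allow atoms, which we do not. In our terms, their result concerns a fixed line, one deprivation function and the weights $\I(u\le\sigma)$. Here $w$ and $f$ vary together over a general class, $w$ may depend on the headcount ratio, and the line is random. The last feature is the main difficulty in the converse, because one must exclude that a nonlinearity due to the ranks is cancelled by one due to the line. We know of no earlier necessary and sufficient condition with an estimated line, even for a single index.

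Section 2 introduces the estimator and states the main theorem. Section 3 deals with the bootstrap and with tests. Section 4 derives Table \ref{tab}. The longer arguments are in the Appendix.

\section{The estimator and its asymptotic behaviour}
Let $Y_1,\dots,Y_n$ be independent copies of $Y$, with order statistics $Y_{j,n}$ and empirical measure $P_n$. We write $Rg=\int g\,dR$ and $\GG_n=\sqrt n(P_n-P)$. Weak convergence, denoted by $\rightsquigarrow$, and convergence in probability are meant in the outer sense of \cite{vw}. As in \cite{tz,sl}, the estimated line is assumed to satisfy
$$
(R)\qquad \hat z=z+P_n\zeta+\op(n^{-1/2}),\qquad P\zeta=0,\quad P\zeta^2<\infty .
$$
For $z=k\,\E Y$ and $\E Y^2<\infty$, this holds with $\zeta(y)=k(y-\E Y)$. For $z=kQ(\pi)$ and $G'(Q(\pi))>0$, it holds with $\zeta(y)=k[\pi-\I(y\le Q(\pi))]/G'(Q(\pi))$. With $q$ the number of observations not exceeding $\hat z$, the estimator of \cite{sl} is
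\begin{equation}\label{est}
\hat J_n(\theta)=\frac1n\sum_{j=1}^{q}w\Big(\frac jn,\frac qn\Big)f(Y_{j,n},\hat z).
\end{equation}
Given a set $\Theta$ of pairs of Borel functions as in \eqref{J}, we study
$$
S_n(\theta)=\sqrt n\,[\hat J_n(\theta)-J_\theta(z)],\quad\theta\in\Theta,\qquad\text{and}\qquad Z_n=\sqrt n(\hat z-z).
$$

Fix a compact interval $I\subset(0,\infty)$ with $z$ in its interior, and a compact interval $V\subset(0,1)$ with $G(I)$ in its interior. With probability tending to one, $\hat z\in I$ and $q/n\in V$; otherwise we set $\hat J_n=0$. Put $D=\{(u,v):v\in V,\ 0\le u\le v\}$ and
$$
W(u,v)=\int_0^u w(t,v)\,dt,\qquad f_x(y)=f(y,x)\I(y\le x),\qquad F=\sup_{\theta\in\Theta,\,x\in I}f_x .
$$
The following two assumptions are in force throughout.
\begin{itemize}
\item[(A.1)] There are a constant $L$ and a non-decreasing function $\varepsilon\ge0$ with $\varepsilon(0+)=0$, common to all $\theta$, such that on $D$ we have $w\le L$ and $|W(u,v)-W(u,v')|\le Lu|v-v'|$, and, for $A,B\in D$ and $0\le\lambda\le1$,
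\begin{equation}\label{sc}
\lambda W(A)+(1-\lambda)W(B)-W(\lambda A+(1-\lambda)B)\le\lambda(1-\lambda)|A-B|\,\varepsilon(|A-B|).
\end{equation}
\item[(A.2)] The class $\{f_x:\theta\in\Theta,\ x\in I\}$ is $P$-Donsker, $PF^2<\infty$, and $\sup_\theta P|f_x-f_z|\to0$ as $x\to z$.
\end{itemize}
Two more are used only for the converse.
\begin{itemize}
\item[(A.3)] $f_x(y)$ is non-decreasing in $x$, and $W(u,v)$ is non-decreasing in $v$.
\item[(A.4)] $\zeta$ is not $P$-almost surely constant on $(z,\infty)$.
\end{itemize}

Inequality \eqref{sc} is semiconcavity in the sense of \cite{cs}. For uniformly bounded weights $\omega(u)$ or $\omega(u/v)$, continuous or not, $W$ is a mixture of the concave functions $u\wedge\sigma$ or $u\wedge\sigma v$. Hence (A.1) and the second half of (A.3) hold for them. Assumption (A.1) also holds when the functions $w$ and $\partial_vw$ are uniformly bounded and equicontinuous.

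The Donsker property in (A.2) is automatic if $F$ is bounded, since the $f_x$ are monotone \cite[Theorem 2.7.5]{vw}. For a single $f$ satisfying (A.3), such as the Watts function $\log(x/y)$, the subgraphs are nested and $PF^2<\infty$ suffices. When $f(y,x)=\phi(y/x)$, the last part of (A.2) follows from
$$
P|f_x-f_z|\le\int_0^\infty\min\Big\{\sup_{0\le\tau\le1}|G(\tau x)-G(\tau z)|,\ P(F>t)\Big\}dt .
$$
Assumption (A.4) says that the line depends on the incomes of the non-poor. It holds for $z=k\,\E Y$, and for $z=kQ(\pi)$ with $k<1$.

We first express the estimator through a Lipschitz functional. Let
$$
\mathcal H=\{(f_x-c)_+:\theta\in\Theta,\ x\in I,\ c\ge0\}\cup\{\I(\cdot\le x):x\in I\},
$$
and let $\|\cdot\|$ be the norm of $l^\infty(\mathcal H)$. Let $\mathcal N$ be the set of probability measures $R$ on $(0,\infty)$ with $\|R-P\|\le\eta_0$. Here $\eta_0\in(0,1]$ is so small that $R(0,x]\in V$ for all $x\in I$. For $R\in\mathcal N$ and $x\in I$, define
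\begin{equation}\label{T}
T_\theta(R,x)=\int_0^\infty W\big(R(f_x>t),\,R(0,x]\big)\,dt .
\end{equation}
The sets $\{f_x>t\}$ are initial intervals of $(0,\infty)$, so Fubini's theorem gives $T_\theta(P,x)=J_\theta(x)$. Under (A.3), $T_\theta(R,x)$ is non-decreasing in $x$. From now on, $C$ denotes constants that do not depend on $\theta$, $x$ or $n$.

\begin{proposition}\label{prop}
Assume (R) and (A.1--2). Then $\mathcal H$ is $P$-Donsker, and
\begin{gather}
|T_\theta(R,x)-T_\theta(R',x)|\le C\|R-R'\|\qquad(R,R'\in\mathcal N,\ x\in I),\label{lip}\\
\sup_\theta|\hat J_n(\theta)-T_\theta(P_n,\hat z)|=\op(n^{-1/2}).\label{disc}
\end{gather}
In particular $\sup_\theta|\hat J_n(\theta)-J_\theta(\hat z)|=\Op(n^{-1/2})$, and $\hat J_n$ is uniformly consistent.
\end{proposition}

\pf The class $\{F\wedge c:c\ge0\}$ has nested subgraphs and a square integrable envelope, so it is Donsker. Since $(f_x-c)_+=(f_x-F\wedge c)_+$, the class $\mathcal H$ is Donsker by stability under Lipschitz transformations \cite[Theorem 2.10.6]{vw} and finite unions.

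For \eqref{lip} we use the duality formula for integrated quantiles (see \cite{ru}; it plays a similar role in \cite{bk}). For $\sigma>0$,
\begin{equation}\label{dual}
\int_0^\infty\big(R(f_x>t)\wedge\sigma\big)\,dt=\min_{c\ge0}\{\sigma c+R(f_x-c)_+\}.
\end{equation}
Indeed, splitting the integral at $c$ gives an inequality, which is an equality at $c=\inf\{t\ge0:R(f_x>t)\le\sigma\}$. Suppose that $v=R(0,x]\le v'=R'(0,x]$. Replacing $v$ by $v'$ in \eqref{T} costs at most $L(v'-v)Rf_x\le L(PF+1)\|R-R'\|$. Next, $W(u,v')=\int(u\wedge\sigma)\kappa(d\sigma)$ for a measure $\kappa$ on $(0,v']$ of mass at most $L$. By \eqref{dual}, replacing $R$ by $R'$ in the first argument costs at most $L\|R-R'\|$.

The quantity $T_\theta(P_n,\hat z)$ is the sum \eqref{est} with $w(j/n,q/n)$ replaced by the average of $w(\cdot,q/n)$ over $[(j-1)/n,j/n]$. By monotonicity and telescoping, the two sums differ by at most $Ln^{-1}\max_jF(Y_j)=\op(n^{-1/2})$. Finally, (A.1) gives
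\begin{equation}\label{lipW}
|W(u,v)-W(u',v')|\le L|u-u'|+L(u\vee u')|v-v'|\quad\text{on }D.
\end{equation}
Hence $|J_\theta(x)-J_\theta(z)|\le LP|f_x-f_z|+L|G(x)-G(z)|PF$, which yields uniform consistency.\epf

We can now formulate the criterion. Put $m_f(t)=P(f_z>t)$, and let $\mathcal K$ be the closure of $\{(W,m_f):\theta\in\Theta\}$ in $C(D)\times L^1(0,\infty)$. Call $u\in(0,p)$ a \emph{kink} of $W$ if $W$ is not differentiable at $(u,p)$. Call $p$ a kink if $v\mapsto W(v,v)$ is not differentiable at $p$.
\begin{itemize}
\item[(C.1)] For every $(W,m)\in\mathcal K$, the set $\{t>0:m(t)\text{ is a kink of }W\}$ has Lebesgue measure zero.
\item[(C.2)] The derivatives $a_\theta=J_\theta'(z)$ exist, $\sup_\theta|a_\theta|<\infty$, and
$$\sup_\theta|J_\theta(x)-J_\theta(z)-a_\theta(x-z)|=o(|x-z|)\quad\text{as }x\to z.$$
\end{itemize}
For weights $\omega(u)$ or $\omega(u/v)$, condition (C.1) forbids a common jump of the weight and of $f_z\circ Q$, both in the class and among its limits (see Section 4). Under (C.1), define
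\begin{equation}\label{psi}
\psi_\theta(y)=\int_0^{f_z(y)}w(m_f(t),p)\,dt+b_\theta\,\I(y\le z),\qquad b_\theta=\int_0^\infty\beta(m_f(t))\,dt,
\end{equation}
where $\beta(u)=\partial_vW(u,p)$ for $u<p$ and $\beta(p)=\frac{d}{dv}W(v,v)|_{v=p}-w(p,p)$.

We say that \emph{the CLT holds over $\Theta$} if $(S_n,Z_n)$ converges weakly in $l^\infty(\Theta)\times\R$ to a tight centered Gaussian element.

\begin{theorem}\label{main}
Let $G$ be continuous, and assume (R) and (A.1--2).
\begin{itemize}
\item[(a)] If (C.1) and (C.2) hold, then, with $\chi_\theta=\psi_\theta+a_\theta\zeta$,
\begin{equation}\label{lin}
\sup_{\theta\in\Theta}|S_n(\theta)-\GG_n\chi_\theta|=\op(1).
\end{equation}
The CLT holds over $\Theta$, and the limit $\mathbb S$ of $S_n$ has covariance
$$\Gamma(\theta,\theta')={\rm cov}\big(\chi_\theta(Y),\chi_{\theta'}(Y)\big).$$
\item[(b)] Under (A.3--4), the CLT holds over $\Theta$ if and only if (C.1) and (C.2) hold.
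\item[(c)] Assume (A.3), (C.1) and $P\zeta^2>0$. Then $S_n$ by itself has a tight centered Gaussian limit in $l^\infty(\Theta)$ if and only if (C.2) holds.
\item[(d)] If the line is known, $\hat z\equiv z$, the CLT holds over $\Theta$ if and only if (C.1) holds.
\end{itemize}
\end{theorem}

\noindent\textbf{Remark 1.} Suppose that $w,\partial_vw,f,\partial_xf$ are uniformly bounded and equicontinuous, and that $G'(z)$ exists. Then (A.1--2) hold, no element of $\mathcal K$ has a kink, and differentiating \eqref{J} gives (C.2), with
\begin{align*}
b_\theta&=\int_0^z\partial_vw[G(y),p]f(y,z)\,dG(y),\\
a_\theta&=\int_0^zw[G(y),p]\,\partial_xf(y,z)\,dG(y)+G'(z)\,[b_\theta+w(p,p)f(z,z)].
\end{align*}
This special case is a valid form of the theorem in \cite{sl}. The covariance printed there omits the correlations of the term due to the estimated ranks with the other terms, and treats $a_\theta$ as independent of $\theta$. For example, take the Shorrocks index, $Y$ uniform on $(0,1)$ and a known line $z\uparrow1$. Then $\psi_\theta(y)\to(1-y)^2$ and the variance tends to $4/45$, whereas the formula of \cite{sl} tends to $20/45$.

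\medskip
\noindent\textbf{Remark 2.} The line is itself an index of the form \eqref{J}, with $w=1/v$ and $f(y,x)=x$. Including $Z_n$ in the CLT thus amounts to adding one smooth pair to $\Theta$. Part (c) shows that $Z_n$ can be left out when (C.1) is known, in particular for a single smooth weight. We do not know whether it can always be left out in (b).

\medskip
\noindent\textbf{Remark 3.} Assumption (A.4) cannot be deleted from (b). Let $\hat z$ be the sample median, with $G'(z)>0$, and take $f\equiv1$ and $w(u,v)=v\wedge\frac12$. Then (A.1--3) hold and $\hat J_n=\frac14+O(1/n)$. So the CLT holds with $\mathbb S=0$, although (C.1) and (C.2) both fail.

\medskip
\pf Part I of the Appendix shows that, under (C.1), the class $\{\psi_\theta\}$ is Donsker and bounded in $L^2(P)$, and that uniformly in $\theta$
\begin{equation}\label{dec}
S_n(\theta)=\GG_n\psi_\theta+\sqrt n\,[J_\theta(\hat z)-J_\theta(z)]+\op(1).
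\end{equation}
Under (C.2) and (R), the second term equals $a_\theta\GG_n\zeta+\op(1)$ uniformly. For a known line it vanishes. As the $a_\theta$ are bounded, $\{\chi_\theta\}\cup\{\zeta\}$ is Donsker. This proves (a) and sufficiency in (b)--(d). Necessity is proved in Parts II and III for (b) and (d), and in Part IV for (c).\epf

\section{Testing procedures}
The covariance $\Gamma$ may involve derivatives of $G$, and resampling avoids estimating them. Let $P_n^*$, $\hat z^*$ and $\hat J_n^*$ be computed from $n$ draws with replacement from the sample.

\begin{corollary}\label{boot}
Assume the hypotheses of Theorem \ref{main}(a), and that $\hat z^*=z+P_n^*\zeta+\op(n^{-1/2})$. Then, conditionally on the sample, $\sqrt n(\hat J_n^*-\hat J_n)\rightsquigarrow\mathbb S$ in $l^\infty(\Theta)$, in probability.
\end{corollary}

The condition on $\hat z^*$ is trivial for the mean. For quantiles it follows from their Hadamard differentiability \cite[Lemma 21.3]{v}.

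\medskip
\pf Put $\GG_n^*=\sqrt n(P_n^*-P_n)$. On a Donsker class, $\GG_n^*$ has the same limit as $\GG_n$, both conditionally in probability and unconditionally \cite[Theorem 3.6.1]{vw}. Therefore $\sqrt n(P_n^*-P)=\GG_n^*+\GG_n$ is approximable in the sense of Part I, and \eqref{gen} applies to $(P_n^*,\hat z^*)$. The proof of \eqref{disc} also applies to the resample. With (C.2), we obtain
$$\sqrt n[\hat J_n^*(\theta)-J_\theta(z)]=(\GG_n^*+\GG_n)\chi_\theta+\op(1)$$
uniformly in $\theta$. Subtract \eqref{lin} and apply the bootstrap theorem to $\{\chi_\theta\}$.\epf

Suppose that $\mathbb S$ is not identically zero, so that $\sup_\theta|\mathbb S(\theta)|$ has a continuous distribution. Let $c_n$ be the conditional $(1-\alpha)$-quantile of $\sup_\theta|\hat J_n^*-\hat J_n|$. The intervals $\hat J_n(\theta)\pm c_n$ then cover all the $J_\theta(z)$ at once with probability tending to $1-\alpha$.

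The proportionality hypothesis of \cite{sl} can likewise be tested over a whole class. Take independent samples from two populations, each with its own line and each satisfying Corollary \ref{boot} with a non-zero limit. Let the ratio of the sample sizes tend to a limit in $(0,\infty)$. For a given $\lambda>0$, consider
$$H_0:\ J^{(1)}_\theta=\lambda J^{(2)}_\theta\quad\text{for all }\theta\in\Theta .$$
Put $\hat\Delta=\hat J^{(1)}-\lambda\hat J^{(2)}$, and reject when $\sup_\theta|\hat\Delta|$ exceeds the conditional $(1-\alpha)$-quantile of $\sup_\theta|\hat\Delta^*-\hat\Delta|$. By the continuous mapping theorem, the asymptotic level is $\alpha$. The critical value tends to zero in probability, so the test is consistent.

\section{Application to the usual families}
Let $\omega$ and $\phi$ range over all non-increasing maps from $[0,1]$ to $[0,1]$, and put
\begin{gather*}
\mathcal W_1=\{\omega(u)\},\qquad \mathcal W_2=\{\omega(u/v)\},\\
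\mathcal F_m=\{\phi(y/x)\},\qquad \mathcal F_c=\{\phi(y/x):\phi\text{ convex},\ \phi(1)=0\}.
\end{gather*}
Convexity of $\phi$ expresses the transfer principle. By Section 2, these classes satisfy (A.1--3).

\begin{corollary}\label{cor}
Let $G$ be continuous, and assume (R) and (A.4).
\begin{itemize}
\item[(a)] The CLT holds over $\mathcal W_1\times\mathcal F_c$ if and only if $Q\wedge z$ is continuous on $(0,1)$.
\item[(b)] It holds over $\mathcal W_2\times\mathcal F_c$ if and only if $Q$ is continuous on $(0,p)$ and $G$ is differentiable at $z$.
\item[(c)] Let $\mathcal W_0\subset\mathcal W_1$ be equicontinuous and contain the constant $1$. The CLT holds over $\mathcal W_0\times\mathcal F_m$ if and only if $G$ is differentiable at each point of $(0,z]$, the restriction of $G'$ to $(0,z]$ is continuous, and $yG'(y)\to0$ as $y\to0$.
\item[(d)] It never holds over $\mathcal W_1\times\mathcal F_m$. This remains so for a known line, and if only infinitely differentiable $\omega,\phi$ with $\phi(1)=0$ are kept.
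\item[(e)] For the Shorrocks index and for FGT($\alpha$), $\alpha\ge1$, the variable $S_n(\theta)$ always has a centered normal limit. For the Sen index and for Kakwani($k$), $k\ge1$, it has one if and only if $G$ is differentiable at $z$.
\end{itemize}
\end{corollary}

In particular, the CLT in (a) can hold for a singular distribution $G$.

\medskip
\pf \emph{Condition (C.1).} For $w=\omega(u)$, the kinks are the jump points of $\omega$ in $(0,p]$. For $w=\omega(u/v)$, they are the points $p\sigma$ with $\sigma\in(0,1)$ a jump point of $\omega$. In both cases they are countably many. Moreover, $\{t:m_f(t)=u\}$ has positive length exactly when $\varphi=f_z\circ Q$ jumps at $u$. By Helly's theorem, taking the closure adds nothing in (a) and (b). In (c) it adds only continuous weights. So (C.1) holds in (c) and (e).

For $f\in\mathcal F_c$ we have $\varphi=\phi((Q\wedge z)/z)$, with $\phi$ continuous on $(0,1]$. Thus $\varphi$ can jump only where $Q\wedge z$ does, and it does jump there when $\phi(t)=1-t$. Hence (C.1) is equivalent to the condition on $Q$ stated in (a), respectively (b).

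For (d), choose $y$ with $0<G(y)<p$. The pair $\omega=\I_{[0,G(y)]}$, $\phi=\I_{[0,y/z]}$ violates (C.1), and it is a pointwise limit of smooth pairs.

\emph{Condition (C.2) for $\mathcal F_c$.} On $(0,1]$ we have $\phi(t)=\int(1-t/\tau)_+\,\nu(d\tau)$ for a subprobability measure $\nu$ on $(0,1]$. Extend $\omega$ by zero beyond $1$. Then $J_\theta(x)=\Lambda(x,G(x))$, where
$$
\Lambda(x,v)=\int\frac1{\tau x}\int_0^{\tau x}W(G(y),v)\,dy\,\nu(d\tau).
$$
The derivatives
$$
\partial_x\Lambda(x,v)=\frac1x\int\Big[W(G(\tau x),v)-\int_0^1W(G(\tau xt),v)\,dt\Big]\nu(d\tau)
$$
are uniformly bounded and equicontinuous on $I\times V$. So, uniformly in $\theta$,
\begin{equation}\label{Lam}
J_\theta(x)-J_\theta(z)=\partial_x\Lambda(z,p)(x-z)+[\Lambda(z,G(x))-\Lambda(z,p)]+o(|x-z|).
\end{equation}
For $w\in\mathcal W_1$ the bracket vanishes. This proves (a) and the first half of (e).

For the Sen and Kakwani indices, $\partial_vW(u,v)=\int_0^{u/v}[\omega(t)-\omega(u/v)]dt$ is continuous, and positive for $u>0$. As $1$ lies in the support of $\nu$, it follows that $\partial_v\Lambda(z,p)>0$. By \eqref{Lam}, $J_\theta$ is differentiable at $z$ exactly when $G$ is. With Theorem \ref{main}(c), this finishes (e). It also shows that $G'(z)$ must exist in (b), since half the Sen index belongs to that class.

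Assume now the conditions in (b). If $G'(z)=0$, the bracket in \eqref{Lam} is $o(|x-z|)$ uniformly, because the $\Lambda(z,\cdot)$ are uniformly Lipschitz. If $G'(z)>0$, then $Q(p)=z$ and $Q\wedge z$ is continuous. Write $W(u,v)=\int(u\wedge\sigma v)\kappa(d\sigma)$ with $\kappa$ a subprobability measure on $(0,1]$. Then
$$
\Lambda(z,v)=\int\!\!\int_0^{\sigma v}\varphi(u)\,du\,\kappa(d\sigma),\qquad \partial_v\Lambda(z,v)=\int\sigma\varphi(\sigma v)\,\kappa(d\sigma).
$$
Each $\phi$ is bounded by $1$ and is $(1/t)$-Lipschitz on $[t,1]$. Hence the functions $u\varphi(u)$ are equicontinuous, and so are the $\partial_v\Lambda(z,\cdot)$. In both cases \eqref{Lam} gives (C.2).

\emph{Condition (C.2) in (c).} Here $J_\theta(x)$ is a mixture, of mass at most one, of the functions $\int_0^{G(\tau x)}\omega(u)du$, $0<\tau\le1$. The functions $G(\tau x)$ themselves occur among the indices. Since $\mathcal W_0$ is equicontinuous, (C.2) is therefore equivalent to the convergence of $[G(\tau x)-G(\tau z)]/(x-z)$, uniformly in $\tau\in[0,1]$, as $x\to z$. If this holds, the limit $\tau G'(\tau z)$ is continuous and vanishes at $\tau=0$, which is the stated condition. Conversely, let $\widetilde G$ equal $G$ on $[0,z]$ and follow its tangent beyond $z$. Then $G(\tau x)-\widetilde G(\tau x)=o(|x-z|)$ uniformly in $\tau$. Also $y\widetilde G'(y)$ is uniformly continuous on bounded sets, so the derivatives $\partial_x\widetilde G(\tau x)$ are equicontinuous on $I$. The uniform convergence follows.\epf

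\section*{Appendix}
\subsection*{Proof of Theorem \ref{main}}
Part I establishes the expansion \eqref{dec}. Part II shows that a Gaussian limit forces every local limit of $T_\theta$ to be linear. Part III deduces (C.1) and (C.2) from this. Part IV treats $S_n$ without $Z_n$. We begin with some notation and elementary facts.

The set $\mathcal K$ is compact. This follows from \eqref{lipW} and the Arzel\`a--Ascoli theorem, together with Helly's theorem and the integrable bound $m_f(t)\le P(F>t)$. Its elements inherit this bound, as well as \eqref{sc}, \eqref{lipW} and $W(0,v)=0$.

Consider a segment $\tau\mapsto A+\tau d$ in $D$, and let $[\tau_1,\tau_2]_W$ be the slope of $W(A+\tau d)$ between $\tau_1$ and $\tau_2$. Then \eqref{sc} reads
\begin{equation}\label{slope}
[\tau_2,\tau_3]_W\le[\tau_1,\tau_2]_W+|d|\,\varepsilon\big(|d|(\tau_3-\tau_1)\big),\qquad\tau_1<\tau_2<\tau_3 .
\end{equation}
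Consequently the one-sided directional derivatives $W'(A;d)$ exist, and $W'(A;d)+W'(A;-d)\le0$ whenever both directions are admissible. At an interior point, $W'(A;\cdot)$ is concave and positively homogeneous. If the last inequality is an equality for two independent directions, then $W'(A;\cdot)$ is linear. In that case $W$, being Lipschitz, is differentiable at $A$.

Let $\mathcal B$ be the space of bounded Borel functions $s$ with $Ps=0$. For small $\delta>0$, let $P_{\delta,s}$ have density $1+\delta s$ with respect to $P$. We regard $s$ also as the element $g\mapsto P(gs)$ of $l^\infty(\mathcal H)$, so that $P_{\delta,s}-P=\delta s$. Let $E$ be the closure of $\mathcal B$ in $l^\infty(\mathcal H)$; it is a separable Banach space.

By Proposition \ref{prop} and (R), $(\GG_n,Z_n)\rightsquigarrow(\GG,Z)$ in $l^\infty(\mathcal H)\times\R$. The support of a tight centered Gaussian law is the closure of its Cameron--Martin space \cite[Section 3.6]{bo}. Thus the support of $(\GG,Z)$ is the closure of $\{(s,P(\zeta s)):s\in\mathcal B\}$, and that of $\GG$ is $E$.

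For $s\in\mathcal B$, put $h(u)=\int_0^us(Q(t))\,dt$. An initial interval of $P$-measure $u$ has $P_{\delta,s}$-measure $u+\delta h(u)$. By \eqref{lipW}, for $v\in G(I)$, $u\le v$ and small $\delta$,
\begin{equation}\label{dom}
|W(u+\delta h(u),v+\delta h(v))-W(u,v)|\le3L\,\delta u\sup|s| .
\end{equation}
Given $(W,m)\in\mathcal K$, we write $A_t=(m(t),p)$ and $d_t=(h(m(t)),h(p))$.

\subsection*{Part I}
Assume (C.1). The function $t\mapsto w(m_f(t),p)$ is non-decreasing and bounded by $L$. So the integral in the definition \eqref{psi} of $\psi_\theta$ equals $\int(f_z-c)_+\kappa(dc)$ for a measure $\kappa$ on $[0,\infty)$ of mass at most $L$. By \eqref{lipW} we have $|\beta(u)|\le3Lu/p$, so the $b_\theta$ are bounded. Hence the $\psi_\theta$ lie in a fixed multiple of the symmetric convex hull of $\mathcal H$, closed under simultaneous pointwise and $L^2(P)$ limits. They form a Donsker class \cite[Theorems 2.10.2 and 2.10.3]{vw}, bounded in $L^2(P)$, and
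\begin{equation}\label{lippsi}
|(R-R')\psi_\theta|\le C\|R-R'\|\qquad(R,R'\in\mathcal N).
\end{equation}

\begin{lemma}\label{L1}
Under (C.1), for each $s\in\mathcal B$,
$$
\sup_\theta\Big|\frac{T_\theta(P_{\delta,s},x)-T_\theta(P,x)}{\delta}-P(\psi_\theta s)\Big|\longrightarrow0\qquad\text{as }\delta\downarrow0,\ x\to z .
$$
\end{lemma}

\pf Let $\delta_k\downarrow0$ and $x_k\to z$, and let $\theta_k$ be such that $(W_k,m_{f_k})\to(W,m)$ in $\mathcal K$. We claim that
\begin{equation}\label{claim}
\frac{T_{\theta_k}(P_{\delta_k,s},x_k)-T_{\theta_k}(P,x_k)}{\delta_k}\longrightarrow\int_0^\infty W'(A_t;d_t)\,dt .
\end{equation}
By (A.2), the functions $m_k(t)=P((f_k)_{x_k}>t)$ converge to $m$ in $L^1$. Arguing along subsequences, we may suppose that they converge almost everywhere. The left side of \eqref{claim} is the integral over $t$ of
$$
\delta_k^{-1}[W_k(A_{k,t}+\delta_kd_{k,t})-W_k(A_{k,t})],
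$$
where $A_{k,t}=(m_k(t),G(x_k))\to A_t$ and $d_{k,t}=(h(m_k(t)),h(G(x_k)))\to d_t$. By \eqref{dom}, this integrand is at most $Cm_k(t)\le CP(F>t)$ in absolute value. In particular, it tends to $0=W'(A_t;d_t)$ where $m(t)=0$.

Now fix $t$ such that $m(t)$ is positive and is not a kink. For small $\eta>0$ and large $k$, the segment $A_{k,t}+\tau d_t$, $|\tau|\le\eta$, lies in $D$. Indeed, either $A_t$ is an interior point, or $m(t)=p$ and $d_t$ is parallel to the diagonal. By \eqref{lipW}, the integrand equals $[0,\delta_k]_{W_k}+o(1)$, the slope being taken along this segment. By \eqref{slope},
$$
[\delta_k,\eta]_{W_k}-|d_t|\varepsilon(2\eta|d_t|)\le[0,\delta_k]_{W_k}\le[-\eta,0]_{W_k}+|d_t|\varepsilon(2\eta|d_t|).
$$
Let $k\to\infty$ and then $\eta\to0$. Both bounds tend to $W'(A_t;d_t)$, because $\tau\mapsto W(A_t+\tau d_t)$ is differentiable at $0$. Condition (C.1) and dominated convergence give \eqref{claim}.

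When $(W,m)$ comes from some $\theta\in\Theta$, the limit in \eqref{claim} is
$$
\int_0^\infty\big[w(m(t),p)h(m(t))+\beta(m(t))h(p)\big]dt=P(\psi_\theta s),
$$
by Fubini's theorem. Applying \eqref{claim} to constant sequences, we can thus choose $\delta_k'\downarrow0$ such that the difference quotient at $(\theta_k,\delta_k',z)$ is within $1/k$ of $P(\psi_{\theta_k}s)$. Applying \eqref{claim} to this new sequence shows that $P(\psi_{\theta_k}s)$ also tends to the right side of \eqref{claim}. The lemma follows, since $\mathcal K$ is compact.\epf

Call a sequence $X_n$ of random elements of $l^\infty(\mathcal H)$ \emph{approximable} if for each $\eta>0$ there is a finite set $\mathcal B_\eta\subset\mathcal B$ with
$$\limsup_n\mathbb P^*\big({\rm dist}(X_n,\mathcal B_\eta)\ge\eta\big)\le\eta .$$
A sequence converging weakly to $\GG$ is approximable, by tightness and the portmanteau theorem. A sum of two approximable sequences is approximable.

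Let $R_n$ be random probability measures with $\sqrt n(R_n-P)$ approximable, and let $x_n\to z$ in probability. Then
\begin{equation}\label{gen}
\sup_\theta\big|\sqrt n\,[T_\theta(R_n,x_n)-J_\theta(x_n)]-\sqrt n(R_n-P)\psi_\theta\big|=\op(1).
\end{equation}
To see this, suppose that $\|\sqrt n(R_n-P)-s\|<\eta$ for some $s\in\mathcal B_\eta$, with $n$ large. By \eqref{lip} and \eqref{lippsi}, replacing $R_n$ by $P_{1/\sqrt n,s}$ changes the left side by at most $C\eta$. After the replacement, Lemma \ref{L1} applies to each of the finitely many $s$. Since $\eta$ is arbitrary, \eqref{gen} follows. Taking $R_n=P_n$ and $x_n=\hat z$, and using \eqref{disc}, gives \eqref{dec}.

\subsection*{Part II}
The next lemma reduces, by a comparison of tails, to the equality case of the Gaussian Poincar\'e inequality. We treat that case by Hermite expansion, as in \cite{ch}.

\begin{lemma}\label{L2}
Let $X$ be a centered Gaussian element with full support in a separable Banach space $E$. Let $\Phi:E\to\R$ be concave and Lipschitz. If $\Phi(X)$ is normal, possibly degenerate, then $\Phi$ is affine.
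\end{lemma}

\pf Put $\sigma^2={\rm Var}\,\Phi(X)$. At each $g\in E$ there is a supergradient $\ell\in E^*$, so that $\Phi\le\Phi(g)+\ell(\cdot-g)$. Comparing the lower tails of the normal variables $\Phi(X)$ and $\ell(X)$ gives ${\rm Var}\,\ell(X)\le\sigma^2$.

Write $X=\sum_i\xi_ie_i$ almost surely, with $e_i\in E$ and independent standard normal $\xi_i$ \cite[Section 3.5]{bo}. Then $\sum_i\ell(e_i)^2\le\sigma^2$. Hence $\Phi(g+\sum_{i\le k}t_ie_i)-\Phi(g)\le\sigma|t|$ for all $g\in E$ and $t\in\R^k$. It follows that $\Phi_k=\E[\Phi(X)\mid\xi_1,\dots,\xi_k]$ is a $\sigma$-Lipschitz function of $(\xi_1,\dots,\xi_k)$.

Let $c_j$ and $c_{j,k}$ be the squared $L^2$ norms of the Hermite components of degree $j$ of $\Phi(X)$ and $\Phi_k$. Then $\sum_jjc_{j,k}=\E|\nabla\Phi_k|^2\le\sigma^2$, and $c_{j,k}\uparrow c_j$ as $k\to\infty$. Therefore
$$\sum_{j\ge1}jc_j\le\sigma^2=\sum_{j\ge1}c_j ,$$
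so $c_j=0$ for $j\ge2$. Thus $\Phi(X)+\Phi(-X)$ is almost surely constant. By continuity and full support, $\Phi(g)+\Phi(-g)$ is constant on $E$. So $\Phi$ is convex as well as concave.\epf

In the rest of Part II and in Part III, assume (A.3--4) and that $(S_n,Z_n)\rightsquigarrow(\mathbb S,Z)$, a tight centered Gaussian element. Shrinking $I$, we may suppose that $\zeta$ is not almost surely constant on $(\max I,\infty)$. Then some $s\in\mathcal B$ vanishes on $(0,\max I]$ and has $P(\zeta s)=1$. This $s$ is zero as an element of $l^\infty(\mathcal H)$, so $(\GG,Z)$ has support $E\times\R$. Let $e\in E$ be the map $g\mapsto P(g\zeta)/P\zeta^2$. Then $\GG^0=\GG-Ze$ is independent of $Z$ and has support $E$.

Given elements $\theta_n\in\Theta$, indexed by an infinite set of integers, put $\delta_n=n^{-1/2}$ and
$$
\Phi_n(s,r)=\sqrt n\,[T_{\theta_n}(P_{\delta_n,s},z+\delta_nr)-J_{\theta_n}(z)],\qquad s\in\mathcal B,\ r\in\R .
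$$
For given $(s,r)$, this is defined for all large $n$.

\begin{lemma}\label{L3}
There are $\ell\in E^*$, $a\in\R$ and a subsequence along which
$$\Phi_n(s,r_n)\to\ell(s)+ar\qquad\text{for all }s\in\mathcal B\text{ and all }r_n\to r\in\R,$$
and $\E[\mathbb S(\theta_n)Z]\to(\ell(e)+a)P\zeta^2$.
\end{lemma}

\pf \emph{Step 1: a Gaussian limit along $\theta_n$.} The set $\Theta$ is totally bounded for the standard deviation semimetric of $\mathbb S$, and $S_n$ is asymptotically equicontinuous for it \cite[Example 1.5.10]{vw}. Pass to a subsequence along which $\theta_n$ is Cauchy. Then $\mathbb S(\theta_n)$ converges in $L^2$ to a variable $S$, the vector $(S,Z)$ is centered Gaussian, and $(S_n(\theta_n),Z_n)\rightsquigarrow(S,Z)$.

\emph{Step 2: a limit of $\Phi_n$.} The function $\Phi_n$ is $C$-Lipschitz in $s$ for $\|\cdot\|$ by \eqref{lip}, and non-decreasing in $r$ by (A.3). By Proposition \ref{prop},
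$$\Phi_n(0,Z_n)=S_n(\theta_n)+\Op(1)=\Op(1).$$
For $r>0$ we have $0\le\Phi_n(0,r)\le\Phi_n(0,Z_n)$ on the event $\{Z_n>r,\ \hat z\in I\}$, whose probability has a positive limit. So the sequence $\Phi_n(0,r)$ is bounded, and likewise for $r<0$.

Apply Helly's theorem and a diagonal argument on a countable dense subset of $\mathcal B$. By the Lipschitz bound, along a further subsequence $\Phi_n\to\Phi$ on all of $\mathcal B\times\R$. The limit extends to $E\times\R$, is $C$-Lipschitz in its first argument and is non-decreasing in its second. By separability, there is one countable set $N$ outside which all the functions $\Phi(g,\cdot)$ are continuous.

Each $\Phi(\cdot,r)$ is concave. Indeed, by \eqref{sc} and \eqref{dom},
\begin{multline*}
\lambda\Phi_n(s,r)+(1-\lambda)\Phi_n(s',r)-\Phi_n(\lambda s+(1-\lambda)s',r)\\
\le C\int_0^\infty\min\{\varepsilon(C\delta_n),P(F>t)\}\,dt\longrightarrow0,
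\end{multline*}
where $C$ depends on $s$ and $s'$.

\emph{Step 3: identification.} Let $R_n$ be probability measures with $\sqrt n(R_n-P)\to g\in E$, and let $r_n\to r\notin N$. Approximating $g$ by elements of $\mathcal B$, and using \eqref{lip} and monotonicity in the line, we get
$$\sqrt n\,[T_{\theta_n}(R_n,z+\delta_nr_n)-J_{\theta_n}(z)]\to\Phi(g,r).$$
Since $Z\notin N$ almost surely, \eqref{disc} and the extended continuous mapping theorem \cite[Theorem 1.11.1]{vw} show that $(S_n(\theta_n),Z_n)\rightsquigarrow(\Phi(\GG,Z),Z)$. This vector therefore has the Gaussian law of $(S,Z)$.

\emph{Step 4: linearity.} Condition on $Z=r$. For almost every $r$, the variable $\Phi(\GG^0+re,r)$ is normal with mean $\rho r$, where $\rho=\E[SZ]/P\zeta^2$. By Lemma \ref{L2}, $\Phi(\cdot,r)$ is affine for these $r$. These affine functions are ordered, because $\Phi$ is monotone in $r$. Ordered affine functions on a vector space have the same linear part, which we call $\ell$. Taking means gives $\Phi(0,r)+r\ell(e)=\rho r$.

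Thus $\Phi(g,r)=\ell(g)+ar$, with $a=\rho-\ell(e)$, for almost every $r$. By monotonicity this holds for every $r$, and the convergence of $\Phi_n(s,\cdot)$ is locally uniform. Finally, $\E[\mathbb S(\theta_n)Z]\to\E[SZ]=\rho P\zeta^2$.\epf

\subsection*{Part III}
\emph{Necessity of (C.1).} Fix $(W,m)\in\mathcal K$. Let $h(u)$ be $u(1-u)$ or $u^2(1-u)$; it corresponds to $s=h'\circ G\in\mathcal B$. Put
$$
U_\delta(W,m)=\int_0^\infty[W(A_t+\delta d_t)+W(A_t-\delta d_t)-2W(A_t)]\,dt .
$$
For each small $\delta$, the map $U_\delta$ is continuous on $\mathcal K$, by \eqref{dom} and dominated convergence. Choose $\theta_n\in\Theta$ at which $U_{\delta_n}$ is within $1/n$ of $U_{\delta_n}(W,m)$. Along the subsequence of Lemma \ref{L3},
$$
\delta_n^{-1}U_{\delta_n}(W,m)=\Phi_n(s,0)+\Phi_n(-s,0)+o(1)\longrightarrow0 .
$$
By dominated convergence again,
$$\int_0^\infty[W'(A_t;d_t)+W'(A_t;-d_t)]\,dt=0 .$$
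The integrand is non-positive, so it vanishes for almost every $t$, for both choices of $h$. If $0<m(t)<p$, the two resulting directions $d_t$ are independent, so $W$ is differentiable at $A_t$. If $m(t)=p$, then $d_t$ is a non-zero multiple of $(1,1)$, so $W(v,v)$ is differentiable at $p$. This is (C.1).

\emph{Necessity of (C.2).} The functions $\psi_\theta$ are now defined. Put
$$
a_\theta=\frac{\E[\mathbb S(\theta)Z]-P(\psi_\theta\zeta)}{P\zeta^2}.
$$
These numbers are bounded, since $\mathbb S$ has bounded variances and the $\psi_\theta$ are bounded in $L^2(P)$. Along the subsequence of Lemma \ref{L3}, Lemma \ref{L1} gives $P(\psi_{\theta_n}s)\to\ell(s)$ for all $s\in\mathcal B$. Approximating $\zeta$ in $L^2(P)$ by elements of $\mathcal B$, we find $P(\psi_{\theta_n}\zeta)\to\ell(e)P\zeta^2$. Hence $a_{\theta_n}\to a$.

Suppose that (C.2) fails. Then there are $\eta>0$, points $x_k\to z$ and pairs $\vartheta_k\in\Theta$ with
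$$|J_{\vartheta_k}(x_k)-J_{\vartheta_k}(z)-a_{\vartheta_k}(x_k-z)|>\eta|x_k-z| .$$
We may suppose that the integers $n_k=\lceil|x_k-z|^{-2}\rceil$ increase strictly and that $x_k-z$ has constant sign. For $n=n_k$, put $\theta_n=\vartheta_k$ and $r_n=\sqrt n(x_k-z)$, so that $r_n$ tends to $1$ or to $-1$. Then $|\Phi_n(0,r_n)-a_{\theta_n}r_n|>\eta|r_n|$. This contradicts Lemma \ref{L3} and $a_{\theta_n}\to a$. Part (b) is proved.

\emph{The known line.} If $\hat z\equiv z$, carry out Steps 1--3 of Lemma \ref{L3} with $r=0$ only. Since $\Phi_n(0,0)=0$, the Lipschitz bound alone provides a convergent subsequence, and (A.3--4) are not needed. The limit $\Phi(\cdot,0)$ is concave and Lipschitz, and $\Phi(\GG,0)$ is normal. By Lemma \ref{L2} with $X=\GG$, it is linear. The above proof of (C.1) used nothing else, so (d) follows.

\subsection*{Part IV}
Assume (A.3), (C.1) and $P\zeta^2>0$, and let $S_n$ have a tight centered Gaussian limit $\mathbb S$. We first show that each $J_\theta$ is differentiable at $z$.

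Fix $\theta$, and put $c=P(\psi_\theta\zeta)/P\zeta^2$ and $\gamma(x)=J_\theta(z+x)-J_\theta(z)+cx$. By \eqref{dec},
\begin{equation}\label{split}
S_n(\theta)=\GG_n(\psi_\theta-c\zeta)+\sqrt n\,\gamma(Z_n/\sqrt n)+\op(1).
\end{equation}
The first term converges, jointly with $Z_n$, to a centered normal variable $\xi$ independent of $Z$. The function $\gamma(x)-cx$ is non-decreasing. As in Step 2 of Lemma \ref{L3}, $\gamma(\delta r)/\delta$ is therefore bounded as $\delta\downarrow0$, for each $r$. By Helly's theorem, every positive sequence $\eta_j\to0$ has a subsequence along which $\gamma(\eta_jr)/\eta_j$ converges for all $r$. Call any such limit $\gamma_0$ a \emph{tangent}.

Use \eqref{split} along $n_j=\lceil\eta_j^{-2}\rceil$. As $\gamma_0$ has only countably many discontinuities, $\xi+\gamma_0(Z)$ has the law of $\mathbb S(\theta)$. Dividing characteristic functions shows that $\gamma_0(Z)$ has the law of $\tau Z$, with $\tau\ge0$ the same for all tangents. For $\lambda>0$, the function $\gamma_0(\lambda\,\cdot)/\lambda$ is again a tangent. Hence
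$$
\E\gamma_0(\lambda Z)=0,\qquad\E[\gamma_0(\lambda Z)^2-\tau^2\lambda^2Z^2]=0\qquad\text{for all }\lambda>0 .
$$
An even function with mean zero under every non-degenerate centered normal law vanishes almost everywhere, by the uniqueness of Laplace transforms. Apply this to $\gamma_0(r)+\gamma_0(-r)$ and then to $\gamma_0(r)^2-\tau^2r^2$. We obtain
\begin{equation}\label{abs}
\gamma_0(-r)=-\gamma_0(r)\quad\text{and}\quad|\gamma_0(r)|=\tau|r|\qquad\text{for almost every }r .
\end{equation}

Suppose that $\tau>0$. We claim that either $\gamma(x)>-\tau x/2$ for all small $x>0$, or $\gamma(x)<\tau x/2$ for all small $x>0$. Otherwise there are $0<x_j<x_j'\to0$ with $\gamma(x_j)\ge\tau x_j/2$ and $\gamma(x_j')\le-\tau x_j'/2$. Put
$$
y_j'=\inf\{x\in[x_j,x_j']:\gamma(x)\le-\tau x/2\},\qquad y_j=\sup\{x\in[x_j,y_j']:\gamma(x)\ge\tau x/2\}.
$$
Since $\gamma$ has no downward jumps, $\gamma(y_j)\ge\tau y_j/2$ and $\gamma(y_j')\le-\tau y_j'/2$. Thus
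$$\tau y_j\le\gamma(y_j)-\gamma(y_j')\le|c|(y_j'-y_j).$$
So $c\ne0$ and $y_j'/y_j\ge1+\tau/|c|$, while $|\gamma(x)|<\tau x/2$ on $(y_j,y_j')$. A tangent along a subsequence of $(y_j)$ then satisfies $|\gamma_0(r)|\le\tau r/2$ for $1<r<1+\tau/|c|$. This contradicts \eqref{abs} and proves the claim.

By the claim and \eqref{abs}, all tangents are almost everywhere equal to the same one of the functions $\tau r$ and $-\tau r$. This is trivially true also when $\tau=0$. By monotonicity of $\gamma_0(r)-cr$, the equality holds everywhere. Taking $r=\pm1$ shows that $\gamma'(0)$ exists, and hence so does $a_\theta=J_\theta'(z)$.

It remains to prove uniformity. By \eqref{dec}, $S_n(\theta)=\GG_n\chi_\theta+\op(1)$ for each $\theta$. The variances of $\mathbb S(\theta)$ and of $\psi_\theta(Y)$ are bounded, so $\sup_\theta|a_\theta|<\infty$. The process $S_n(\theta)-\GG_n\chi_\theta$ is therefore asymptotically tight. Its marginals tend to zero, so it tends to zero uniformly in probability. Put $\Psi_{n,\theta}(r)=\sqrt n[J_\theta(z+r/\sqrt n)-J_\theta(z)]$. By \eqref{dec} again,
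$$\sup_\theta|\Psi_{n,\theta}(Z_n)-a_\theta Z_n|=\op(1).$$
Every non-empty open interval contains $Z_n$ with a probability that has a positive limit. So, for each $\eta>0$ and all large $n$, the set of $r$ with $\sup_\theta|\Psi_{n,\theta}(r)-a_\theta r|\le\eta$ meets every subinterval of $[-3,3]$ of length $\eta$. The $\Psi_{n,\theta}$ are monotone and the $a_\theta$ are bounded, and hence
$$\sup_\theta\sup_{|r|\le2}|\Psi_{n,\theta}(r)-a_\theta r|\longrightarrow0 .$$
Taking $n=\lceil|x-z|^{-2}\rceil$ and $r=\sqrt n(x-z)$ gives (C.2). This proves (c) and completes the proof of Theorem \ref{main}.\epf

\begin{thebibliography}{99}
\bibitem{bd} G. F. Barrett and S. G. Donald (2009). Statistical inference with generalized Gini indices of inequality, poverty, and welfare. \textit{J. Bus. Econom. Statist.} 27, 1--17.
\bibitem{bdh} G. F. Barrett, S. G. Donald and Y.-C. Hsu (2016). Consistent tests for poverty dominance relations. \textit{J. Econometrics} 191, 360--373.
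\bibitem{bk} B. K. Beare and T. Kaji (2026). The integrated quantile process under heavy tails. arXiv:2612.17959.
\bibitem{bo} V. I. Bogachev (1998). \textit{Gaussian Measures}. American Mathematical Society.
\bibitem{cs} P. Cannarsa and C. Sinestrari (2004). \textit{Semiconcave Functions, Hamilton--Jacobi Equations, and Optimal Control}. Birkh\"auser.
\bibitem{ch} H. Chernoff (1981). A note on an inequality involving the normal distribution. \textit{Ann. Probab.} 9, 533--535.
\bibitem{dd} R. Davidson and J.-Y. Duclos (2000). Statistical inference for stochastic dominance and for the measurement of poverty and inequality. \textit{Econometrica} 68, 1435--1464.
\bibitem{ksz} V. Kr\"atschmer, A. Schied and H. Z\"ahle (2014). Quasi-Hadamard differentiability of general risk functionals and its application. arXiv:1401.3167.
\bibitem{ls} G. S. Lo and S. T. Sall (2014). Asymptotic representation theorems for poverty indices. arXiv:1405.5578.
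\bibitem{ms} D. M. Mason and G. R. Shorack (1992). Necessary and sufficient conditions for asymptotic normality of $L$-statistics. \textit{Ann. Probab.} 20, 1779--1804.
\bibitem{pr} I. Preston (1995). Sampling distributions of relative poverty statistics. \textit{Appl. Statist.} 44, 91--99.
\bibitem{ru} R. T. Rockafellar and S. Uryasev (2002). Conditional value-at-risk for general loss distributions. \textit{J. Banking Finance} 26, 1443--1471.
\bibitem{sl} C. T. Seck and G. S. Lo (2017). Uniform weak convergence of poverty measures with relative poverty lines. arXiv:1711.06249.
\bibitem{ssk} N. Sreelakshmi, S. Suresh and S. K. Kattumannil (2026). Empirical likelihood inference for Sen and Sen--Shorrocks--Thon indices. arXiv:2603.17327.
\bibitem{st} S. M. Stigler (1974). Linear functions of order statistics with smooth weight functions. \textit{Ann. Statist.} 2, 676--693.
\bibitem{tz} B. Thuysbaert and R. Zitikis (2005). Consistent testing for poverty dominance. UNU-WIDER Research Paper 2005/64.
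\bibitem{v} A. W. van der Vaart (1998). \textit{Asymptotic Statistics}. Cambridge University Press.
\bibitem{vw} A. W. van der Vaart and J. A. Wellner (1996). \textit{Weak Convergence and Empirical Processes}. Springer.
\bibitem{zh} B. Zheng (2001). Statistical inference for poverty measures with relative poverty lines. \textit{J. Econometrics} 101, 337--356.
\end{thebibliography}
\end{document}
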